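# Learning averaged drifts from a limited number of kernel evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

When a slow variable is driven by a fast, hidden and high-dimensional one, its effective drift is the average of an interaction kernel over an unknown invariant law. Saha and Ganguly learn this drift by fitting a normalizing flow to the law, and report a large gain over an estimator that ignores the kernel. We determine how large a gain can be guaranteed, and at what cost, by methods that use the kernel as a black box.

We assume unit noise, a kernel that is periodic and $s$-Hölder in the $d$ slow variables, and a finely sampled trajectory of the averaged equation of length $T$. Relative to the reference law of the flow, the invariant law has a density with second moment at most $\kappa$, where $\kappa\ge64$. The kernel may be evaluated at $Q$ adaptively chosen latent points. In the worst case over kernels and laws, and in every latent dimension, the optimal squared error is of order
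$$
T^{-\frac{2s}{2s+d}}J^{-\frac d{2s+d}},\qquad J=\max\Big\{1,\ \min\Big\{\frac Q\kappa,\ \Big(\frac{T^d}{(\ln\kappa)^{2s+d}}\Big)^{\frac1{2s+2d}}\Big\}\Big\}.
$$
The guaranteed gain thus begins only when $Q$ exceeds $\kappa$, and it stops at $d/2$ extra derivatives. A quadratic program on independent reference samples attains the rate. Estimators that return an invariant law, as flows do, are worse by a power of $T$ over a range of budgets. In the worst case they need exponentially many evaluations in the latent dimension, even when the fast process is Ornstein–Uhlenbeck.

## 1 Introduction

In molecular, chemical and climate models, a few observed quantities often move slowly while many hidden ones fluctuate rapidly. Stochastic averaging [2] replaces such a system by a closed stochastic differential equation (SDE) for the slow variables. Its drift is the integral of an interaction kernel against the invariant law of the fast variables. The kernel is often known from the physics, whereas the invariant law is not.

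There are two ways to learn this drift from a trajectory. An unstructured estimator treats it as an arbitrary smooth function. A structured estimator uses the kernel and fits the invariant law. Saha and Ganguly [1] take the second route. They represent the law by a normalizing flow and approximate the integral by Monte Carlo. Their Theorem 3.4 states that penalized minimizers approach the set of maximum likelihood estimators as the network grows and the penalty vanishes. In their experiments the structured estimator is markedly more accurate than an unstructured one.

These results give no rate and no bound on the work required. One would like to strengthen them to a guarantee that the structured estimator converges faster, at a cost that stays moderate in high latent dimension. We find the best such guarantee for periodic Hölder kernels and unit noise. Cost is measured by the number of latent points at which the kernel is evaluated, and all rates are worst-case over kernels and invariant laws.

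**Contributions:**

- We determine the minimax risk, up to constants, as a joint function of the trajectory length, the evaluation budget and the divergence of the invariant law from a reference law (Theorem 3.1). The constants do not depend on the latent dimension. The lower bound covers adaptive methods that use gradients.
- We attain this rate with a quadratic program that combines reweighted reference samples with a small unstructured correction (Theorem 3.2).
- We prove a stronger lower bound for estimators that return an invariant law (Theorem 3.3). Over a polynomial range of budgets, all of them are worse than ignoring the kernel.
- We give an example with a Gaussian invariant law and a 1-Lipschitz kernel. Maximum likelihood has a nearly parametric rate there, yet beating the unstructured rate takes exponentially many evaluations (Theorem 4.1).

## 2 Multiscale systems with a black-box kernel: Problem Setup

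Let the slow variable in $\mathbb R^d$ solve $dX^{(n)}=b(X^{(n)},Y^{(n)})\,dt+dW$. Here $Y^{(n)}$ is an ergodic Markov process in $\mathbb R^{d'}$, run at speed $n$, with invariant law $\pi$. As in [1, Section 3.1], the statistical model is the averaged equation
$$
dX(t)=\bar b_\pi(X(t))\,dt+dW(t),\qquad \bar b_\pi(x)=\int b(x,y)\,\pi(dy). \tag{1}
$$
We take $X(0)$ uniform on $[0,1]^d$. The data are $x_l=X(l\Delta)$ for $0\le l\le M$, where $\Delta\le1$ and $T=M\Delta$.

Fix $s>0$ and put $s_0=\lceil s\rceil-1$. Let $\mathcal H^s$ be the set of $\mathbb Z^d$-periodic maps $\mathbb R^d\to\mathbb R^d$ whose partial derivatives of orders $0,\dots,s_0$ are bounded by 1, those of order $s_0$ being $(s-s_0)$-Hölder with constant 1. We write $\|\cdot\|$ for the norm of $L^2([0,1]^d;\mathbb R^d)$. Fix also an absolutely continuous reference law $\nu$ on $\mathbb R^{d'}$, such as the base law of a flow.

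**Assumption 2.1.** The kernel $b$ is measurable, and

1. $b(\cdot,y)\in\mathcal H^s$ for every $y$;
2. $\pi\ll\nu$ and $\int(d\pi/d\nu)^2\,d\nu\le\kappa$.

The integral in (ii) is multiplicative over independent coordinates, so $\kappa$ is typically exponential in $d'$. For example, it equals $e^{|\mu|^2}$ when $\pi=N(\mu,I)$ and $\nu=N(0,I)$.

An *estimator with budget $Q$* knows $s,\nu,\kappa$, sees the data and may use a random seed. It chooses at most $Q$ latent points, one after another. For each point $y$ it receives the whole function $b(\cdot,y)$, and it may use the answer to choose the next point. It then returns a function $\hat b$. All other computation is free. The value $Q=\infty$ means that the kernel is given in full.

A *plug-in estimator* returns a probability measure $\hat\pi$ instead, and its estimate is $\hat b=\bar b_{\hat\pi}$. This last integral is not charged to the budget.

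All our lower bounds use $C^\infty$ kernels. They remain valid if the whole path on $[0,T]$ is observed and each evaluation also returns all derivatives in $y$. They therefore apply to Algorithm 1 of [1] with any architecture, prior and optimizer, where $Q$ is the total number of latent samples used in training. A fitted flow, a Monte Carlo sample from it, and a posterior average of flows all give plug-in estimates.

**Goal:** Determine
$$
\mathcal R(T,Q,\kappa)=\inf_{\hat b}\ \sup_{(b,\pi)}\ \mathbb E\|\hat b-\bar b_\pi\|^2 ,
$$
where $\hat b$ has budget $Q$ and $(b,\pi)$ satisfies Assumption 2.1. Throughout, $c,C,T_0$ denote positive constants that depend only on $s$ and $d$.

## 3 Methodology

### 3.1 The optimal trade-off

Define
$$
J_*=\Big(\frac{T^d}{(\ln\kappa)^{2s+d}}\Big)^{\frac1{2s+2d}},\qquad J=\max\big\{1,\min\{Q/\kappa,J_*\}\big\},\qquad \varepsilon=T^{-\frac{2s}{2s+d}}J^{-\frac d{2s+d}} . \tag{2}
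$$
The ratio $Q/\kappa$ is the effective sample size of importance sampling [3]. All proofs are in the appendix.

**Theorem 3.1 (Trajectory length against kernel evaluations).** *For all $d'$ and $\nu$, all $\kappa\ge64$, $0\le Q\le\infty$ and $T\ge T_0$,*
$$
c\,\varepsilon\ \le\ \mathcal R(T,Q,\kappa)\ \le\ C\big(\varepsilon+\Delta^{\min(s,1)}\big).
$$
*If $\nu=N(0,I)$, $d'\ge\log_2(\kappa T)$ and $\ln\kappa\le T^{s/(8s+4d)}$, the lower bound also holds over kernels that are 1-Lipschitz in $y$.*

The bounds match once $\Delta^{\min(s,1)}\le\varepsilon$. When $J_*\ge1$ there are three regimes.

| Budget | Order of the minimax risk |
|---|---|
| $Q\le\kappa$ | $T^{-2s/(2s+d)}$ |
| $\kappa\le Q\le\kappa J_*$ | $T^{-2s/(2s+d)}(\kappa/Q)^{d/(2s+d)}$ |
| $Q\ge\kappa J_*$ | $T^{-(2s+d)/(2s+2d)}(\ln\kappa)^{d/(2s+2d)}$ |

The first line is the unstructured rate for smoothness $s$. In the last line, the power of $T$ is the unstructured one for smoothness $s+d/2$. The divergence $\kappa$ enters this best risk only through its logarithm, but the budget needed to reach it is at least of order $\kappa$.

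The class of laws in [1] puts no bound on $\kappa$. Taking $\kappa\ge Q$ shows that no finite budget improves the unstructured rate uniformly over that class. The hard instances for this statement have absolutely continuous, compactly supported laws and satisfy the Lipschitz hypothesis of [1, Theorem 3.4].

**Relation to earlier work:** Parametric likelihood estimation of averaged drifts is studied in [4], and unstructured drift estimation in [5, 6]. None of these papers counts evaluations of a kernel.

The closest upper bounds come from regression with random features [7, 8, 9]. Under Assumption 2.1 the drift lies in a ball of radius $\sqrt\kappa$ of a reproducing kernel Hilbert space, whose $k$th eigenvalue is $O(k^{-1-2s/d})$. For fixed $\kappa$, the power of $T$ in the last line of the table is the familiar one for that decay. Bounds obtained from this ball, however, depend polynomially on $\kappa$.

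The closest lower bound is due to Mathé and Novak [10]. They integrate a scalar function against an unnormalized density that can be evaluated and that varies by a factor at most $\kappa$. They show that the optimal squared error is of order $\min(1,\kappa/Q)$. Their problem involves no data. Lower bounds on the number of Gram matrix entries read by a kernel method appear in [11, 12].

In our problem the trajectory supplies noisy information about the integral itself and can steer the evaluations. To our knowledge, the joint rate (2) and the lower bounds for such data-driven evaluations are new. We borrow from [10] the idea of placing random signs on cells and concentrating the law on a random set of cells. Our upper bound uses Maurey's random sparsification [13], combined with linear approximation in the manner of Carl [14], and a PAC-Bayesian analysis of a minimizer as in [15].

### 3.2 Estimation procedure

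The Euler log-likelihood of a drift $f$ is, up to an additive constant,
$$
\ell(f)=\sum_{l<M}f(x_l)\cdot(x_{l+1}-x_l)-\frac\Delta2\sum_{l<M}|f(x_l)|^2 .
$$
Let $e_1,e_2,\dots$ be the real trigonometric orthonormal basis of $L^2([0,1]^d;\mathbb R^d)$, ordered by the size of the frequency. It satisfies $|e_k(x)|^2\le2$. Put
$$
m=\big\lceil (T/J)^{d/(2s+d)}\big\rceil,\qquad |\theta|_*^2=\sum_{k\le m}k^{1+2s/d}\theta_k^2\quad(\theta\in\mathbb R^m).
$$

**Algorithm 1 (Reweighted samples with a trigonometric correction).**

1. If $J>1$, set $q=\lfloor\kappa J\rfloor$ and $\omega=\kappa/q$. Draw $Y_1,\dots,Y_q$ independently from $\nu$ and evaluate $b_i=b(\cdot,Y_i)$. If $J=1$, set $q=0$ and $\omega=1$.
2. For $w\in[0,\infty)^q$ and $\theta\in\mathbb R^m$, define
$$
f_{w,\theta}=\omega\sum_{i\le q}w_ib_i+\sum_{k\le m}\theta_ke_k,\qquad \operatorname{pen}(w,\theta)=\frac mJ\sum_iw_i+\sum_iw_i^2+J|\theta|_*^2 .
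$$
3. Let $(\hat w,\hat\theta)$ maximize $\ell(f_{w,\theta})-A\operatorname{pen}(w,\theta)$.
4. Return $\hat b$, where $\hat b(x)$ is the projection of $f_{\hat w,\hat\theta}(x)$ onto the unit ball of $\mathbb R^d$.

Step 3 maximizes a strictly concave quadratic function of $q+m$ variables, and $q\le Q$.

**Theorem 3.2 (A quadratic program attains the rate).** *There is a constant $A=A(s,d)$ such that, under Assumption 2.1 with $\kappa\ge64$ and $T\ge T_0$, Algorithm 1 satisfies*
$$
\mathbb E\|\hat b-\bar b_\pi\|^2\le C\big(\varepsilon+\Delta^{\min(s,1)}\big).
$$

The reason for the rate is as follows. Suitable weights reproduce $\bar b_\pi$ up to a Monte Carlo error of size $J^{-1/2}$. That error is itself a smooth function of $x$, so the trigonometric term can learn most of it from the trajectory. The latent points are drawn without looking at the data. In the worst case, therefore, moving them adaptively as a flow does gains at most a constant factor.

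### 3.3 Plug-in estimators

A plug-in estimator cannot add such a correction, and this has a price.

**Theorem 3.3 (Lower bound for plug-in estimators).** *Let $\kappa\ge64$ and $Q<\infty$. For every $T$ and every plug-in estimator with budget $Q$, some pair $(b,\pi)$ satisfying Assumption 2.1 has*
$$
\mathbb E\|\bar b_{\hat\pi}-\bar b_\pi\|^2\ \ge\ c\,(1+Q/\kappa)^{-1-\min(1,\,2s/d)} .
$$
*This remains true if the estimator is told the function $\bar b_\pi$.*

The following table compares the two theorems for $d=s=1$ and fixed $\kappa$, up to constants.

| $Q/\kappa$ | Minimax risk | Lower bound for plug-in estimators |
|---|---|---|
| $1$ | $T^{-2/3}$ | $1$ |
| $T^{1/4}$ | $T^{-3/4}$ | $T^{-1/2}$ |
| $T^{1/3}$ | $T^{-3/4}$ | $T^{-2/3}$ |
| $T^{3/8}$ | $T^{-3/4}$ | $T^{-3/4}$ |

At $Q/\kappa=T^{1/4}$, Algorithm 1 has already obtained the full benefit of the kernel. At the same budget, every flow-based plug-in estimator is still worse, in the worst case, than the unstructured rate $T^{-2/3}$. Upper bounds for positive reweighting of samples from a known law are given in [16]. We do not prove an upper bound matching Theorem 3.3.

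## 4 Example

The hard laws above are spread over many separate regions, so one might attribute the difficulty to multimodality or to a lack of expressivity. The following example has neither feature.

**Model:** The fast process is the Ornstein–Uhlenbeck process
$$
dY^{(n)}=-n(Y^{(n)}-\mu)\,dt+\sqrt{2n}\,d\tilde W,\qquad \mu\in[-16\sqrt{d'},16\sqrt{d'}]^{d'} .
$$
Its invariant law $N(\mu,I)$ is represented exactly by the flow $z\mapsto z+\mu$. Let $\mathcal G$ be the class of pairs $(b,N(\mu,I))$ in which $b$ satisfies Assumption 2.1(i) and is 1-Lipschitz in $y$.

**Theorem 4.1 (An exponential gap for Gaussian invariant laws).** *Let $d'\ge5$ and $T\ge T_0$.*

1. *If the kernel is given in full, maximum likelihood over a finite grid of translation flows has risk at most $C\big(d'\ln(d'T)/T+\Delta^{\min(s,1)}\big)$ throughout $\mathcal G$.*
2. *If $Q\le2^{d'}/9$, every estimator has worst-case risk at least $c\,T^{-2s/(2s+d)}$ on $\mathcal G$, and every plug-in estimator has worst-case risk at least $c$.*

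**Comparison:** Take $d'=\lceil(\ln T)^2\rceil$ and $\Delta$ small. Maximum likelihood then has risk $O((\ln T)^3/T)$. With a budget polynomial in $T$, no method improves on the unstructured rate, and no black-box training of a flow is uniformly consistent. For integration against a log-concave density that can be evaluated, adaptivity removes the curse of dimension [10]. Here the density is seen only through the slow trajectory, and the curse remains.

## 5 Conclusion

For periodic Hölder kernels and unit noise, we found the exact order of the worst-case benefit of the averaging structure at every evaluation budget. The benefit starts at about $\kappa$ evaluations, grows as a power of the budget, and ends at $d/2$ derivatives. Independent reference samples and a quadratic program obtain all of it. Estimators that must return an invariant law can lose a power of $T$.

The lower bounds concern black-box access and the worst kernel. They do not exclude faster rates or cheaper methods for a particular kernel, such as the additive tagged-particle kernel in the experiments of [1]. They show that any stronger guarantee must use such additional structure. We also assume that the data come from the averaged equation and that $s$ and $\kappa$ are known. Finite scale separation and adaptation to $s$ and $\kappa$ are not treated.

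## A Theoretical details and proofs

### A.1 Standard facts

**Transition densities.** Let $P_f$ be the law on $[0,T]$ of the solution of (1) with a periodic drift $f$ satisfying $|f|\le1$. By Aronson's bounds [17], its transition density obeys, for $0<t\le1$,
$$
c\,t^{-d/2}e^{-C|x-x'|^2/t}\le p_t(x,x')\le C\,t^{-d/2}e^{-c|x-x'|^2/t}.
$$
Together with the Markov property and the uniform initial law, this gives, for periodic $g\ge0$,
$$
\mathbb E\,g(X(t))\le C\int_{[0,1]^d}g\quad(t\ge0),\qquad \mathbb E[g(X(t'))\mid\mathcal F_t]\ge c\int_{[0,1]^d}g\quad(t'\ge t+1). \tag{3}
$$
Girsanov's theorem then yields
$$
\mathrm{KL}(P_f\|P_0)=\tfrac12\,\mathbb E\int_0^T|f(X(t))|^2dt\le CT\|f\|^2. \tag{4}
$$

**Trigonometric approximation.** Jackson's theorem [18] states that, for $h\in\mathcal H^s$ and every $m\ge1$, there is $\tau\in\mathbb R^m$ with
$$
\sup_x\Big|h(x)-\sum_{k\le m}\tau_ke_k(x)\Big|\le Cm^{-s/d}. \tag{5}
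$$
It follows that
$$
\sum_{k>m}\langle h,e_k\rangle^2\le Cm^{-2s/d},\qquad \sum_{k\le m}k^{1+2s/d}\langle h,e_k\rangle^2\le Cm,\qquad |\tau|_*^2\le Cm. \tag{6}
$$
The first bound is immediate. The second follows by applying the first on dyadic blocks. The third follows from the second and from $\sum_{k\le m}(\tau_k-\langle h,e_k\rangle)^2\le Cm^{-2s/d}$.

**Entropy inequality.** For probability measures $\rho,\Pi$ and a $\rho$-integrable function $\Phi$, the Donsker–Varadhan inequality reads
$$
\int\Phi\,d\rho\le\mathrm{KL}(\rho\|\Pi)+\ln\int e^\Phi d\Pi. \tag{7}
$$
For an event $E$, the choice $\Phi=\mathbf 1_E\ln(1/\Pi(E))$ gives
$$
\rho(E)\ln\frac1{\Pi(E)}\le\mathrm{KL}(\rho\|\Pi)+\ln2. \tag{8}
$$

Finally, the definitions (2) imply
$$
\varepsilon=\frac1T\Big(\frac TJ\Big)^{\frac d{2s+d}},\qquad \Big(\frac T{J_*}\Big)^{\frac d{2s+d}}=J_*\ln\kappa,\qquad J\le\sqrt T. \tag{9}
$$

### A.2 Risk of the quadratic program

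Write $\beta=\bar b_\pi$, which belongs to $\mathcal H^s$. For a bounded periodic function $h$ put
$$
Z(h)=\sum_{l<M}h(x_l)\cdot\big(W((l+1)\Delta)-W(l\Delta)\big),\qquad [h]^2=\Delta\sum_{l<M}|h(x_l)|^2,\qquad \Lambda(h)=\int_{[0,1]^d}\min(|h|^2,4).
$$
The discretization error
$$
\mathcal E=\sum_{l<M}\int_{l\Delta}^{(l+1)\Delta}|\beta(X(t))-\beta(x_l)|^2dt
$$
satisfies $\mathbb E\,\mathcal E\le CT\Delta^{\min(s,1)}$, because $\mathbb E|X(t)-x_l|^2\le C\Delta$ on each interval.

For $h=f-\beta$, substituting (1) into $\ell$ gives
$$
\ell(f)-\ell(\beta)=Z(h)-\tfrac12[h]^2+\sum_{l<M}\int_{l\Delta}^{(l+1)\Delta}h(x_l)\cdot\big(\beta(X(t))-\beta(x_l)\big)dt .
$$
The last sum is at most $\frac14[h]^2+\mathcal E$ in absolute value. Hence
$$
\ell(f)-\ell(\beta)\le Z(h)-\tfrac14[h]^2+\mathcal E. \tag{10}
$$
If $f$ is deterministic, then $\mathbb EZ(h)=0$, and (3) gives
$$
\mathbb E[\ell(\beta)-\ell(f)]\le CT\big(\|f-\beta\|^2+\Delta^{\min(s,1)}\big). \tag{11}
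$$

**Lemma A.1.** *There is $c_*=c_*(d)>0$ with the following property. Let $T\ge3$, let $f$ be deterministic, bounded and periodic, and let $h=f-\beta$. Then*
$$
G(f):=Z(h)-\tfrac14[h]^2+c_*T\Lambda(h)\qquad\text{satisfies}\qquad \mathbb E\,e^{G(f)/8}\le1 .
$$

*Proof.* Successive conditioning gives $\mathbb E\exp(\frac14Z(h)-\frac1{32}[h]^2)=1$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\exp\big(\tfrac18Z(h)-\tfrac1{32}[h]^2\big)\le\big(\mathbb E\,e^{-[h]^2/32}\big)^{1/2}.
$$
For $0\le i<\lfloor T/3\rfloor$, let $U_i$ be the sum of $\Delta\min(|h(x_l)|^2,4)$ over those $l$ with $3i+1\le l\Delta<3i+3$. The number of terms lies between $1/\Delta$ and $3/\Delta$. Thus $U_i\le12$, and (3) gives $\mathbb E[U_i\mid\mathcal F_{3i}]\ge c\Lambda(h)$.

The variable $U_i$ is $\mathcal F_{3i+3}$-measurable, and $e^{-U_i/32}\le1-U_i/64$. Since $[h]^2\ge\sum_iU_i$, successive conditioning gives
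$$
\mathbb E\,e^{-[h]^2/32}\le\exp\big(-c\lfloor T/3\rfloor\Lambda(h)/64\big).
$$
The lemma follows. ∎

Let $\Pi$ be a prior on a parametrized family of such functions $f$, chosen independently of the trajectory. Put $\Gamma=8\int e^{G/8}d\Pi$. Lemma A.1, inequality (7) and $\ln x\le x$ give
$$
\mathbb E\,\Gamma\le8,\qquad \int G\,d\rho\le8\,\mathrm{KL}(\rho\|\Pi)+\Gamma. \tag{12}
$$
The second inequality holds simultaneously for all $\rho$ under which $G$ is integrable.

**Proof of Theorem 3.2.** The definition of $m$ and (9) give
$$
Tm^{-2s/d}\le Jm,\qquad m\le2T\varepsilon,\qquad \omega\le2/J .
$$
If $q>0$, then $J\le J_*$, so (9) also gives $J\ln\kappa\le m$. In particular $q/\kappa\le J\le m$.

*Step 1: a bound uniform in $(w,\theta)$.* Condition on $Y_1,\dots,Y_q$, and put $\sigma_k^2=J^{-1}k^{-1-2s/d}$. Note that $\sigma_m^2\le1/T$. We index functions by $f_{B,\Theta}$. Under the prior $\Pi$ all coordinates are independent, with $B_i\sim\mathrm{Poisson}(1/\kappa)$ and $\Theta_k\sim N(0,\sigma_k^2)$.

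Let $\tau_i\in\mathbb R^m$ be the vector that (5) provides for $b_i$, and put $r_i=b_i-\sum_k\tau_{ik}e_k$. Given $(w,\theta)$, define $\rho$ by drawing independent $B_i\sim\mathrm{Poisson}(w_i)$ and $\mathcal Z\sim N(0,I_m)$, and setting
$$
\Theta=\theta-\omega\sum_i(B_i-w_i)\tau_i+\sigma_m\mathcal Z .
$$
Then
$$
f_{B,\Theta}-f_{w,\theta}=\omega\sum_i(B_i-w_i)r_i+\sigma_m\sum_k\mathcal Z_ke_k .
$$
At each $x$ this difference has mean zero under $\rho$. Let $v$ be the supremum over $x$ of its second moment. By (5),
$$
Tv\le CT\omega^2m^{-2s/d}\sum_iw_i+2m\le C\big(m+\operatorname{pen}(w,\theta)\big). \tag{13}
$$

Next we bound the divergence. For single coordinates,
$$
\mathrm{KL}\big(\mathrm{Poisson}(w_i)\,\|\,\mathrm{Poisson}(1/\kappa)\big)=w_i\ln(\kappa w_i)-w_i+\frac1\kappa\le w_i\ln\kappa+w_i^2+\frac1\kappa,
$$
$$
\mathrm{KL}\big(N(t,\sigma_m^2)\,\|\,N(0,\sigma_k^2)\big)\le\frac{1+2s/d}2\ln\frac mk+\frac{t^2}{2\sigma_k^2}.
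$$
Use the chain rule, the inequality $\sum_{k\le m}\ln(m/k)\le m$, and the last bound in (6). This gives
$$
\begin{aligned}
\mathrm{KL}(\rho\|\Pi)&\le\ln\kappa\sum_iw_i+\sum_iw_i^2+\frac q\kappa+Cm+\frac J2\Big(|\theta|_*^2+\omega^2\sum_iw_i|\tau_i|_*^2\Big)\\
&\le C\big(m+\operatorname{pen}(w,\theta)\big).
\end{aligned} \tag{14}
$$

Put $h=f_{w,\theta}-\beta$. The functional $Z$ is linear, and the $\rho$-mean of $[f_{B,\Theta}-\beta]^2$ is at most $[h]^2+Tv$. Also $\min(|z|^2,4)\le2\min(|z'|^2,4)+2|z-z'|^2$ for all vectors $z,z'$. Therefore
$$
\int G\,d\rho\ge Z(h)-\tfrac14[h]^2+\tfrac12c_*T\Lambda(h)-(\tfrac14+c_*)Tv .
$$
Combine this with (10), (12), (13) and (14). We obtain a constant $A=A(s,d)$ such that, for all $(w,\theta)$ at once,
$$
\tfrac12c_*T\Lambda(f_{w,\theta}-\beta)\le\mathcal E+\Gamma+Am+\ell(\beta)-\big[\ell(f_{w,\theta})-A\operatorname{pen}(w,\theta)\big]. \tag{15}
$$
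This is the constant used in Algorithm 1.

*Step 2: a comparison point.* Let $w^*(y)=\kappa^{-1}(d\pi/d\nu)(y)$ and $w_i^*=w^*(Y_i)$. Let $\theta^*$ consist of the first $m$ coefficients of
$$
R=\beta-\omega\sum_iw_i^*b_i .
$$
Suppose $q>0$. Then $R$ is a sum of $q$ independent centered terms, so
$$
\mathbb E\langle R,e_k\rangle^2\le q\omega^2\int w^*(y)^2\langle b(\cdot,y),e_k\rangle^2\,\nu(dy).
$$
By Assumption 2.1(ii), $q\omega^2\int(w^*)^2d\nu\le q\omega^2/\kappa=\omega\le2/J$. Summing over $k$ and using (6) gives
$$
\mathbb E|\theta^*|_*^2\le\frac{Cm}J,\qquad \mathbb E\|f_{w^*,\theta^*}-\beta\|^2\le\frac{Cm^{-2s/d}}J\le\frac{Cm}T. \tag{16}
$$
If $q=0$, then $R=\beta$ and $J=1$, and (16) follows directly from (6). Both $\mathbb E\sum_iw_i^*$ and $\mathbb E\sum_i(w_i^*)^2$ are at most $q/\kappa$. Hence $\mathbb E\operatorname{pen}(w^*,\theta^*)\le Cm$.

*Step 3: conclusion.* Apply (15) at $(\hat w,\hat\theta)$. By maximality, we may replace the bracket by its value at $(w^*,\theta^*)$. That point is independent of the trajectory, so (11) applies conditionally on the $Y_i$. Taking expectations and using (16), we find
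$$
\mathbb E\,\Lambda(f_{\hat w,\hat\theta}-\beta)\le C\big(m/T+\Delta^{\min(s,1)}\big).
$$
Since $|\beta|\le1$, the projection in step 4 of the algorithm gives $|\hat b-\beta|^2\le\min(|f_{\hat w,\hat\theta}-\beta|^2,4)$. Finally, $m/T\le2\varepsilon$. ∎

### A.3 Lower bounds for adaptive evaluations

A *cell system of size $K$* consists of disjoint open sets $D_1,\dots,D_K\subset\mathbb R^{d'}$, smooth functions $\chi_i$ and probability measures $\pi_i$ such that
$$
\operatorname{supp}\chi_i\subset D_i,\qquad|\chi_i|\le2,\qquad\int\chi_i\,d\pi_{i'}=\mathbf 1_{\{i=i'\}} .
$$
A *$j$-instance* on this system is a pair
$$
b(x,y)=\sum_{i\le K}\chi_i(y)\,g_i(x),\qquad\pi=\frac1j\sum_{i\in I}\pi_i,
$$
where $g_i\in\frac12\mathcal H^s$ are smooth and $I\subset\{1,\dots,K\}$ has $j$ elements. The kernel satisfies Assumption 2.1(i), and $\bar b_\pi=j^{-1}\sum_{i\in I}g_i$.

An evaluation at $y\in D_i$, with all its derivatives, depends only on $g_i$. We say that it *opens* cell $i$. An evaluation outside the cells returns zero.

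**Lemma A.2.** *There is $u_0=u_0(s,d)\ge1$ with the following property. Let $1\le j\le K$ and $u=(T/j)^{d/(2s+d)}\ge u_0$. Suppose that either*

*(a) $Q\le K/9$, or*

*(b) $K\ge16j$ and $u\le j\ln(K/j)$.*

*Then every estimator with budget $Q$ has risk at least $cu/T$ on some $j$-instance.*

*Proof.* *Step 1: a random instance.* Let $N=\lceil u^{1/d}\rceil$. In this proof put $m=N^d$, so that $u\le m\le2^du$. Fix a smooth $\varphi:\mathbb R^d\to\mathbb R^d$ with compact support in $(0,1)^d$ and $\|\varphi\|=1$. For $v\in[-1,1]^m$, indexed by $z\in\{0,\dots,N-1\}^d$, let $F_v$ be the periodic extension of
$$
F_v(x)=\eta N^{-s}\sum_zv_z\,\varphi(Nx-z).
$$
The bumps have disjoint supports. So if $\eta$ is small enough in terms of $s$ and $d$, all $F_v$ belong to $\frac12\mathcal H^s$. Moreover,
$$
\|F_v-F_{v'}\|^2=\alpha|v-v'|^2,\qquad \alpha=\eta^2N^{-2s-d},\qquad c\eta^2j/T\le\alpha\le\eta^2j/T .
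$$
Draw independent uniform sign vectors $\xi_1,\dots,\xi_K\in\{-1,1\}^m$ and an independent uniform $j$-subset $I$. Take $g_i=F_{\xi_i}$. The true drift is then $F_V$, where $V=j^{-1}\sum_{i\in I}\xi_i$. Since $\mathbb E|V|^2=m/j$, inequality (4) gives
$$
\mathbb E\,\mathrm{KL}(P_{F_V}\|P_0)\le C\eta^2u. \tag{17}
$$

*Step 2: replacing the evaluations by side information.* We construct a random variable $S$ and a function $\tilde b$ of $(S,X)$ with two properties:

- given $(S,V)$, the path $X$ has law $P_{F_V}$;
- $\mathbb P(\tilde b\ne\hat b)\le1/4$.

In case (b), let $S$ consist of the seed and all the $\xi_i$, and let $\tilde b=\hat b$.

In case (a), the opened cells depend on the path, so we generate the experiment in a different order. Draw the seed, the set $I$, and independent uniform sign vectors $\zeta_1,\dots,\zeta_j$ and $\zeta'_1,\dots,\zeta'_{K-j}$. Put $V=j^{-1}\sum_i\zeta_i$ and draw $X\sim P_{F_V}$. Now run the estimator. When it opens a new cell $i$, let $\xi_i$ be the first unused $\zeta$ if $i\in I$, and the first unused $\zeta'$ otherwise. At the end, fill the unopened cells by the same rule, in order of index.

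For fixed $I$, $X$ and seed, the map $(\zeta,\zeta')\mapsto(\xi_i)_{i\le K}$ is a bijection of $\{-1,1\}^{mK}$. Its inverse runs the estimator on $(\xi_i)$ and lists the vectors in the order in which their cells are treated. The bijection preserves $V$, and the density of $X$ with respect to $P_0$ depends on the signs only through $V$. The two descriptions of the experiment therefore have the same law.

In the second description, $I$ is independent of $(\zeta,\zeta',X,\text{seed})$. Given these, the next cell to be opened is determined by which of the earlier ones lay in $I$. Each newly opened cell thus lies in $I$ with conditional probability at most $j/(K-Q)$. The number $H$ of opened cells in $I$ satisfies
$$
\mathbb EH\le\frac{Qj}{K-Q}\le\frac j8,\qquad\text{so}\qquad\mathbb P(H>j/2)\le\frac14 .
$$
Let $S=(\text{seed},I,\zeta',\zeta_1,\dots,\zeta_{\lfloor j/2\rfloor})$. Define $\tilde b$ by running the estimator and returning 0 if it ever needs $\zeta_{\lfloor j/2\rfloor+1}$. Both properties hold.

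*Step 3: $S$ does not locate $V$.* Let $V'$ be a conditionally independent copy of $V$ given $S$. In case (a), the coordinates of $j(V-V')$ are independent, and each is a sum of $2\lceil j/2\rceil\ge j$ independent signs.

In case (b), $V'$ is formed from an independent subset $I'$. Given $I$ and $I'$ with $|I\cap I'|\le j/2$, the coordinates of $j(V-V')$ are again independent sums of at least $j$ independent signs. A union bound over the subsets of $I$ gives
$$
\mathbb P(|I\cap I'|>j/2)\le2^j(j/K)^{j/2}\le(j/K)^{j/4}\le e^{-u/4}.
$$

A sum $\Sigma$ of at least $j$ independent signs satisfies $\mathbb E\Sigma^4\le3(\mathbb E\Sigma^2)^2$. The Paley–Zygmund inequality then gives $\mathbb P(\Sigma^2>j/2)\ge1/12$. By Hoeffding's inequality, this happens in more than $m/24$ coordinates, except with probability $e^{-m/288}$. In that event $|V-V'|^2>m/(48j)$. Define $\delta>0$ by $4\delta^2=\alpha m/(48j)$. In both cases,
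$$
\mathbb P\big(\|F_V-F_{V'}\|\le2\delta\big)\le2e^{-u/288},\qquad\delta^2\ge c\eta^2u/T. \tag{18}
$$

*Step 4: change of measure.* Let $E=\{\|\tilde b-F_V\|\le\delta\}$. Under $\mathbb P_0$, let $(S,V)$ keep its law and let $X\sim P_0$ be independent of it. If $\tilde b$ is within $\delta$ of both $F_V$ and $F_{V'}$, then these are within $2\delta$ of each other. Jensen's inequality and (18) therefore give
$$
\mathbb P_0(E)^2\le\mathbb E_0\big[\mathbb P_0(E\mid S,X)^2\big]\le2e^{-u/288}.
$$
The divergence between the laws of $(S,V,X)$ under $\mathbb P$ and $\mathbb P_0$ is the left side of (17). By (8),
$$
\mathbb P(E)\le\frac{C\eta^2u+\ln2}{u/576-\frac12\ln2}\le\frac14,
$$
once $\eta$ is small and $u_0$ is large. By Step 2, $\|\hat b-F_V\|>\delta$ with probability at least $1/2$. The risk averaged over the random instance is thus at least $\delta^2/2\ge cu/T$. ∎

**Lemma A.3.** *If $K\ge32j$ and $Q\le K/9$, every plug-in estimator with budget $Q$ has risk at least $c\,j^{-1-\min(1,2s/d)}$ on some $j$-instance, even if it is told $\bar b_\pi$.*

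*Proof.* Let $a=j$ if $2s<d$, and $a=1$ otherwise. Choose distinct $n_1,\dots,n_a\in\{1,\dots,\lceil a^{1/d}\rceil\}^d$ and a unit vector $\mathbf e$. For a small constant $c$, the functions
$$
h_t(x)=c\,a^{-s/d}\cos(2\pi n_t\cdot x)\,\mathbf e,\qquad t=1,\dots,a,
$$
are orthogonal and belong to $\frac12\mathcal H^s$.

Draw distinct cells $I_1,\dots,I_j$ uniformly, and let $I$ be the set that they form. Put $g_{I_t}=h_t$ for $t\le a$, and $g_i=0$ on all other cells. The drift $\bar b_\pi=j^{-1}\sum_{t\le a}h_t$ is deterministic, so the data are independent of the chosen cells. By orthogonality,
$$
\|\bar b_{\hat\pi}-\bar b_\pi\|^2=\sum_{t\le a}\|h_t\|^2\Big(\int\chi_{I_t}\,d\hat\pi-\frac1j\Big)^2. \tag{19}
$$

Fix $t\le a$. Condition on the data, the seed and all $I_{t'}$ with $t'\ne t$. Run the estimator with the same inputs on the kernel from which the term $\chi_{I_t}h_t$ has been deleted. This run does not depend on $I_t$. It opens at most $Q$ cells, and its output gives mass above $1/(4j)$ to at most $4j$ cells.

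The index $I_t$ is uniform on $K-j+1$ cells, and $Q+4j\le(K-j)/2$. So with probability at least $1/2$ it avoids both sets of cells. The true run then coincides with the modified one, and
$$
\Big|\int\chi_{I_t}\,d\hat\pi\Big|\le2\hat\pi(D_{I_t})\le\frac1{2j}.
$$
The expectation of (19) is therefore at least $c\,a^{1-2s/d}j^{-2}$, which is the stated bound. ∎

**Proof of Theorem 3.1.** The upper bound is Theorem 3.2. For the lower bound, let $r$ be the largest power of two not exceeding $\kappa/2$. Then $r\ge32$, $r>\kappa/4$ and $\ln r\ge\frac12\ln\kappa$. Let $j$ be the smallest power of two that is at least $36J$, and put $K=rj$.

Since $\nu$ is absolutely continuous, there are $K$ disjoint open slabs $D_i$ of $\nu$-measure $1/K$. Choose compact sets $D_i'\subset D_i$ with $\nu(D_i')\ge1/(2K)$. Let $\chi_i$ be a smooth function with values in $[0,1]$, compactly supported in $D_i$ and equal to 1 on $D_i'$. Let $\pi_i=\nu(\cdot\mid D_i')$. This is a cell system. Every $j$-instance has $d\pi/d\nu\le2K/j\le\kappa$, so it satisfies Assumption 2.1.

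Put $u=(T/j)^{d/(2s+d)}$. Since $j\le72J\le72\sqrt T$, we have $u\ge u_0$ for $T\ge T_0$, and $u/T\ge c\varepsilon$. There are two cases.

- If $Q/\kappa\le J_*$, then $J\ge Q/\kappa$ and $K\ge9\kappa J\ge9Q$. Case (a) of Lemma A.2 applies.
- Otherwise $J\ge J_*$, and (9) gives $u\le J_*\ln\kappa\le j\ln r$. Case (b) applies.

Hence $\mathcal R(T,Q,\kappa)\ge c\varepsilon$.

For the last assertion, write $K=2^p$. Since $K\le36\kappa\sqrt T\le\kappa T$, we have $p\le d'$. Index the cells by $\sigma\in\{-1,1\}^p$, and take
$$
D_\sigma=\{\sigma_iy_i>0\text{ for }i\le p\},\qquad D'_\sigma=\Big\{\sigma_iy_i\ge\frac1{2p}\text{ for }i\le p\Big\},\qquad\chi_\sigma(y)=\prod_{i\le p}\psi_0(2p\,\sigma_iy_i).
$$
Here $\psi_0$ is a fixed smooth increasing function equal to 0 on $(-\infty,\frac12]$ and to 1 on $[1,\infty)$. We have $\nu(D'_\sigma)\ge K^{-1}(1-\frac1{2p})^p\ge1/(2K)$, so the preceding argument applies unchanged.

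The hypothesis on $\kappa$ gives $p\le CT^{s/(8s+4d)}$. Also $|\nabla\chi_\sigma|\le Cp^{3/2}$, while the functions used in Lemma A.2 satisfy $|F_v|\le CN^{-s}\le CT^{-s/(4s+2d)}$. The Lipschitz constant of the kernel in $y$ is thus at most $CT^{-s/(16s+8d)}$. This is at most 1 for $T\ge T_0$. ∎

**Proof of Theorem 3.3.** Use the same $r$ and the same construction by slabs, with $j=\lceil36(1+Q/\kappa)\rceil$ and $K=rj$. Then $K\ge32j$ and $K\ge9Q$, so Lemma A.3 gives the result. ∎

### A.4 Gaussian invariant laws

**Proof of Theorem 4.1.** Put $\mu_0=16\sqrt{d'}$.

(i) Choose a grid in $[-\mu_0,\mu_0]^{d'}$ that comes within Euclidean distance $T^{-1/2}$ of every point of the cube. We may take its cardinality $L$ to satisfy $\ln L\le Cd'\ln(d'T)$. Let $\hat b$ maximize $\ell$ over the drifts $\bar b_{N(\mu',I)}$ with $\mu'$ in the grid. The kernel is 1-Lipschitz in $y$, so one of these drifts, $f^*$, satisfies $|f^*-\beta|\le T^{-1/2}$ everywhere.

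Apply (12) with $\Pi$ uniform on the grid and $\rho$ the point mass at the maximizer. Since $|\hat b-\beta|\le2$, we have $\Lambda(\hat b-\beta)=\|\hat b-\beta\|^2$. Using (10) and $\ell(\hat b)\ge\ell(f^*)$, we obtain
$$
c_*T\|\hat b-\beta\|^2\le8\ln L+\Gamma+\mathcal E+\ell(\beta)-\ell(f^*).
$$
Taking expectations and using (11) proves (i).

(ii) We build a cell system whose measures $\pi_i$ are Gaussian. Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $[\frac78\mu_0,\frac98\mu_0]$, vanishes outside $(\frac34\mu_0,\frac54\mu_0)$, and satisfies $|\psi'|\le16/\mu_0$. Its translate $\tilde\psi=\psi(\cdot+\mu_0/2)$ vanishes outside $(\frac14\mu_0,\frac34\mu_0)$. With $\gamma_\pm=N(\pm\mu_0,1)$, define
$$
\lambda=\frac{\int\psi\,d\gamma_-}{\int\tilde\psi\,d\gamma_-},\qquad\phi=\psi-\lambda\tilde\psi .
$$
The density of $\gamma_-$ decreases on $(0,\infty)$, so $0<\lambda\le1$. Hence $|\phi|\le1$, $|\phi'|\le1/\sqrt{d'}$ and $\int\phi\,d\gamma_-=0$. By Chebyshev's inequality,
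$$
\vartheta:=\int\phi\,d\gamma_+\ge1-2\cdot\frac{64}{\mu_0^2}=1-\frac1{2d'},\qquad\text{so}\qquad\vartheta^{d'}\ge\frac12 .
$$
For $\sigma\in\{-1,1\}^{d'}$, let $D_\sigma$ be the corresponding open orthant, and put
$$
\chi_\sigma(y)=\vartheta^{-d'}\prod_{i\le d'}\phi(\sigma_iy_i),\qquad\pi_\sigma=N(\mu_0\sigma,I).
$$
The integral $\int\chi_\sigma\,d\pi_{\sigma'}$ factorizes over the coordinates. It equals 1 if $\sigma=\sigma'$ and 0 otherwise. Moreover $|\chi_\sigma|\le2$ and $|\nabla\chi_\sigma|\le2$.

This is a cell system of size $K=2^{d'}\ge32$. Since $|g_i|\le\frac12$ and the supports are disjoint, every 1-instance has a kernel that is 1-Lipschitz in $y$, and so belongs to $\mathcal G$. Lemma A.2(a) and Lemma A.3, both with $j=1$, give the two lower bounds. ∎
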